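# Holding the Last Reading Without Gates: How the Outage Distribution Sets the Depth of State Space Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller whose sensor goes dark often has to keep acting on its last valid reading. One gated unit does this exactly. We determine what it costs an *ungated* state space policy: a stack of linear recurrences with input-independent transitions, Lipschitz maps between layers, and no action input. We study a two-action control task under an arbitrary stationary renewal failure process. Let $F(w)$ be the probability that a reading is followed by at least $w$ blank steps. Each layer of width about $Q$ extends the horizon over which the policy can operate from $R$ to $1/F(QR)$. Well below the resulting horizon, some diagonal time-invariant policy is nearly optimal. Well beyond it, every ungated policy does little better than ignoring the sensor. For fixed depth, accuracy and availability, the two width bounds match up to factors polylogarithmic in the horizon and in the policy's smoothness and stability constant. With $k$ Markov failure layers on time scales $\tau,\dots,\tau^k$ and horizon $\tau^{k+1}$, the least depth that permits polylogarithmic width is exactly $k+1$. With outage tails $w^{-\alpha}$, $\alpha>1$, the width needed at depth $D$ and horizon $H$ is $\widetilde\Theta(H^{1/(\alpha+\dots+\alpha^D)})$. In contrast, one layer suffices for an uncontrolled finite Markov plant whose whole state is shown whenever the sensor works.

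## 1 Introduction

Sensors fail on several time scales at once: a single device may flicker while the bus it shares goes down for much longer. Vogt-Lowell et al. (2026) model this by a product of two Markov chains. They bound the reward degradation of memoryless policies in terms of smoothness, sensor availability and mixing time. Their experiments favor attention over recurrent and state space models (SSMs), and they suggest that recurrences have trouble skipping gaps. Their theorem does not cover sequence policies, so it leaves open whether a better SSM could close the gap.

We answer this for ungated SSMs, such as their Linear Recurrent Unit (LRU) agent, on a task whose optimal policy repeats the last valid reading. As in their agents, the policy sees masked observations and the mask, but not its own actions. The contributions are the following.

- *A Lower Bound for Every Renewal Failure Law.* Beyond an explicit horizon, obtained by iterating the outage tail once per layer, a smooth ungated policy earns almost nothing on this task (Theorem 5.3). The failures are random, and the bound holds at every depth.
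- *A Matching Construction.* A diagonal time-invariant policy reaches that horizon with the same width up to logarithmic factors, for fixed depth and accuracy (Theorem 5.4). Width counts recurrent state only.
- *One Recurrent Layer per Failure Layer.* We evaluate the bounds for layered Markov failures and power-law outages. When its time scales are polynomially separated, the sensor-and-group model needs three layers for polylogarithmic width (Corollaries 5.5 and 5.6).
- *No Hierarchy for Uncontrolled Plants.* One layer is nearly optimal for a two-action problem on a finite Markov plant that ignores the actions and is fully visible when the sensor works (Theorem 5.7).

Availability and mixing time therefore cannot determine the robustness of these policies. Two failure models that agree in both can require polynomially different widths.

## 2 Related Work

**Gating in State Space Models** S4 and the LRU have input-independent transitions (Gu et al., 2022; Orvieto et al., 2023). Gu & Dao (2024) motivate gating by the need to ignore irrelevant inputs, and Muça Cirone et al. (2024) analyze the expressivity it adds. Holding the last reading is the flip-flop problem of Liu et al. (2023), which gated SSMs solve at every length (Sarrof et al., 2024). Alsmann et al. (2026) conjecture that time-invariant SSMs cannot compute the closely related "since" operator in fixed-precision arithmetic. We prove a quantitative, average-case separation of this kind for real arithmetic with Lipschitz maps. Their conjecture involves saturation and rounding effects and is not decided here.

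**Depth Lower Bounds** The closest quantitative result is due to Zubić et al. (2026), who separate $L$ layers from $L+4$ layers using function composition. Shakerinava et al. (2026) study the limits of diagonal SSMs for state tracking. Those obstructions also apply to gated models, so they give no lower bound for a task that one gate solves. Our bounds separate consecutive depths on such a task and identify the required width for each failure law.

**Linear Memory and Proof Techniques** Zhao et al. (2026) study why linear recurrent memory can succeed under partial observability. Our entropy argument is inspired by Nayak (1999), where a reversible automaton accumulates entropy as it reads. The additional step here is to condition on lower layers only at block boundaries, which lets the argument pass through a nonlinear stack. That linear recurrences can store long sparse sequences is an idea of Ganguli & Sompolinsky (2010) and Charles et al. (2014); we prove the version we need. Theorem 5.7 uses normalized convolution (Knutsson & Westin, 1993).

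## 3 Sensor Failure Model

The mask $M_t\in\{0,1\}$, $t\ge1$, records whether the sensor works. A time with $M_t=1$ is a *reading*. We take the gaps between readings to be independent copies of an integer $G\ge1$, and write
$$\pi_x=\mathbb P(M_t=1)=1/\mathbb E G,\qquad F(w)=\mathbb P(G>w).$$
Thus $F(0)=1$, and Markov's inequality gives $wF(w)\le1/\pi_x$.

The main example is the **$k$-layer Markov model**, in which $M_t$ is the product of $k$ independent stationary binary chains. Chain $j$ recovers with probability $1/\tau_j$ and fails with a probability in $[\theta/\tau_j,1/\tau_j]$. Here $0<\theta\le1$, and $2\le\tau_1\le\dots\le\tau_k$ are integers. All chains are up at a reading, so the gaps are independent and identically distributed. The case $k=2$ is the sensor-and-group model of Vogt-Lowell et al. for one sensor.

## 4 Ungated State Space Agents

An *ungated policy* of depth $D$ and width $n$ has states $h^1_t,\dots,h^D_t\in\mathbb R^n$ with fixed initial values. On observation $o_t$ it updates
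$$h^\ell_t=A^\ell_t h^\ell_{t-1}+\phi^\ell_t(o_t,h^1_t,\dots,h^{\ell-1}_t).\tag{1}$$
It then uses fresh randomness to draw $a_t\in\{-1,1\}$ with mean $f_t(o_t,h^1_t,\dots,h^D_t)\in[-1,1]$.

The matrices may depend on time but not on the input. The maps $\phi$ and $f$ absorb embeddings, residual connections, normalization and position-wise networks, including gated linear units. "Ungated" refers only to the transition matrices. We write $A^\ell_{t\leftarrow s}=A^\ell_t\cdots A^\ell_{s+1}$.

## 5 Theory

We analyze the following **hold task**. Commands $x_t\in\{-1,1\}$ are independent and uniform, and the agent observes $o_t=(M_t,M_tx_t)$. It chooses $a_t$ and receives reward $a_tx_t$. It may always keep its previous action or follow the current command. Any other move, $a_t\notin\{a_{t-1},x_t\}$, ends the episode. We set $a_0=1$.

Let $\sigma$ be the time of the first such move. The return and effective horizon are
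$$J=\mathbb E\sum_{t\le\sigma}\gamma^{t-1}a_tx_t,\qquad H=\frac1{1-\gamma}\ge2.$$
Without failures, the memoryless policy $a_t=x_t$ is optimal. With failures, blank steps have zero expected reward, so $J\le\pi_xH$. The single gated unit
$$y_t=(1-M_t)y_{t-1}+M_tx_t,\qquad y_0=1,\tag{2}$$
attains this value with $a_t=y_t$. A policy that ignores the sensor has $J=0$.

We use two assumptions. All vector norms are maximum norms unless marked otherwise.

**Assumption 5.1 (Renewal mask).** The mask is stationary, is independent of the commands, and has $\pi_x>0$. Given $M_{\le s}$ with $M_s=1$, the subsequent gaps are independent copies of $G$.

**Assumption 5.2 (Smoothness and stability).** For some $K\ge1$, all maps $\phi^\ell_t$ and $f_t$ are $K$-Lipschitz, and $\|A^\ell_{t\leftarrow s}\|\le K$ for all $s\le t$.

Lipschitz continuity on reachable states is enough. A real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934), and we can extend each coordinate and clip $f_t$.

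**Reach.** For $Q\ge1$, define
$$R_0(Q)=1,\qquad R_\ell(Q)=\frac1{F\big(Q\,R_{\ell-1}(Q)\big)},\tag{3}$$
with $1/0=\infty$ and $F(\infty)=0$. This is nondecreasing in both $\ell$ and $Q$.

**Theorem 5.3 (Lower bound).** *Assume 5.1 and 5.2, and fix $\varepsilon\in(0,1)$. On the hold task, every ungated policy of depth $D$ and width $n$ satisfies*
$$J\le\varepsilon H+\frac{6R_D(Q)}{\pi_x},\qquad\text{where }Q=\frac{80D^2\,n\ln(2K^2H)}{\varepsilon^2}.$$

**Theorem 5.4 (Matching construction).** *Assume 5.1. Fix $D\ge1$ and $Q\ge1$, and put $\bar Q=Q+\ln(DH)$. There is a time-invariant ungated policy of depth $D$, with complex diagonal transitions, width $O(\bar Q\log^2H)$ and $K=O(\bar Q)$, whose return on the hold task satisfies*
$$J\ge\pi_xH-\frac{2H^2}{R_D(Q)}-3.$$

**Interpretation of the bounds.** The policy can be nearly optimal when $H\ll R_D$, and it is nearly blind when $H\gg R_D$. To see why (3) appears, suppose the lower layers carry a reading through all outages except those that follow about one reading in $R$. The next layer must receive the readings that precede those outages. It can store about $Q$ of them, and it cannot erase an old one in response to a new one. It must therefore forget within about $QR$ steps. Longer outages follow one reading in $1/F(QR)$.

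**Dependence on the mask process.** For the $k$-layer model, set $\tau_0=1$ and
$$\Lambda_D=\max_{0=j_0\le j_1\le\dots\le j_D\le k}\ \min_{1\le\ell\le D}\frac{\tau_{j_\ell}}{\tau_{j_{\ell-1}}}.$$

**Corollary 5.5 (Layered Markov failures).** *Consider the hold task under the $k$-layer model, with $H\ge\tau_k$.*

*(a) Every ungated policy of depth $D$ that satisfies Assumption 5.2 and $n\ln(2K^2H)\le\theta\varepsilon^2\Lambda_D/(220D^2)$, where $\varepsilon\in(0,1)$, has $J\le\varepsilon H+17\tau_k/(\theta\pi_x)$.*

*(b) For $D\le k+1$, some ungated policy of depth $D$, with width and $K$ both $O_k(\Lambda_D\log^3H)$, has $J\ge\pi_xH-5$.*

For $k=2$ and $H\gg\tau_2/\theta$, the required widths are as follows, for fixed $\theta$ and up to factors polylogarithmic in $KH$.

| Depth | Required width |
|---|---|
| 1 | $\tau_2$ |
| 2 | $\min\{\tau_1,\ \tau_2/\tau_1\}$ |
| 3 | $1$ |

If $\tau_j=\tau^j$, then $\Lambda_D=\tau^{\lfloor k/D\rfloor}$. At horizon $H=\tau^{k+1}$ and with $K$ polynomial in $H$, depth $k$ needs polynomial width, while depth $k+1$ needs only polylogarithmic width.

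Now compare $(\tau_1,\tau_2)=(\tau^2,\tau^2)$ with $(\tau,\tau^2)$, using failure probabilities $\theta/\tau_j$ and $H=\tau^3$. The two models have the same availability and the same smallest spectral gap. Two layers need polylogarithmic width in the first and width $\widetilde\Theta(\tau)$ in the second. Speeding up one failure chain makes the task harder.

**Corollary 5.6 (Power-law outages).** *Fix a renewal law with $F(w)=\Theta(w^{-\alpha})$ for $w\ge1$, where $\alpha>1$. Consider ungated policies with $K\le H$ that earn at least half the optimal return on the hold task, as $H\to\infty$. At fixed depth $D$, the least width is*
$$\widetilde\Theta\big(H^{1/(\alpha+\alpha^2+\dots+\alpha^D)}\big).$$
*At width $\lceil\log^cH\rceil$, for fixed $c\ge4$, the least depth is $(1+o(1))\log_\alpha\ln H$.*

In the hold task, the agent's own actions make the relevant bit change quickly while it is visible and freeze while it is hidden. An uncontrolled Markov plant cannot do this.

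**Theorem 5.7 (Uncontrolled plants).** *Let $S_t$ be a stationary Markov chain on $N\ge2$ states, unaffected by the actions and independent of a stationary renewal mask. Let $o_t=(M_t,M_t\delta_{S_t})$, where $\delta_s$ is the one-hot vector, and let the rewards be $r(S_t,a_t)\in[-1,1]$ with $a_t\in\{-1,1\}$. For every $\varepsilon\in(0,1/2)$, some time-invariant ungated policy of depth one is within $9\varepsilon H$ of the best history-dependent policy. It has*
$$n=O\big(N\log(H/\varepsilon)\big),\qquad \ln K=O\big(\varepsilon^{-2}\log N\,\log^2(H/\varepsilon)\big).$$

## 6 Discussion

The obstruction comes from input-independent forgetting. The recurrence (2) avoids it. So does attention pooling over a buffer of length $L$: weights proportional to $3^{i+LM_i}$ put more than two thirds of the mass on the latest reading in the buffer. Feeding the previous action back into the policy also solves the hold task, so the absence of action input is a necessary restriction.

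These are results about representation. Theorem 5.4 bounds the recurrent state and the Lipschitz constants, but not the size of the position-wise networks or the cost of training. The MuJoCo experiments of Vogt-Lowell et al. use recovery probabilities of 0.9, so their time scales are not separated. Our bounds do not explain the gaps measured there.

## 7 Conclusion

For the hold task, one recursion in the outage tail describes the depth and width that smooth ungated policies need, up to logarithmic factors at fixed depth. Each well-separated layer of a Markov failure model costs one more recurrent layer. Benchmarks intended to expose this limitation should vary the ratios between failure time scales, since availability and mixing time do not reveal it.

## A Appendix

### A.1 Proof of Theorem 5.3

Write $R_\ell=R_\ell(Q)$. Since $J\le H$, we may assume $R_D\le\pi_xH$. Let $g_0=1$, let $g_\ell$ be the largest power of two not exceeding $QR_{\ell-1}$, and put $T=g_D$. Then $g_{\ell-1}$ divides $g_\ell$, and
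$$F(g_\ell-1)\ge\frac1{R_\ell},\qquad g_\ell\ge\frac{QR_{\ell-1}}2,\qquad \frac Q2\le T\le\frac{R_D}{\pi_x}\le H.\tag{4}$$
The first inequality also holds for $\ell=0$. The upper bound on $T$ uses $wF(w)\le1/\pi_x$ at $w=QR_{D-1}$.

An *$\ell$-block* is an integer interval $(ig_\ell,(i+1)g_\ell]$, and an *epoch* is a $D$-block. The three lemmas below concern one epoch, relabeled $\{1,\dots,T\}$, conditionally on everything before it. Its initial network state is therefore fixed. Set
$$\Gamma=2K^2T,\qquad \eta=\Gamma^{-D-1},\qquad B=5Dn\ln\Gamma.$$

We analyze a rounded network $\tilde h$ with the same initial state. Put $u^\ell_t=\phi^\ell_t(o_t,\tilde h^1_t,\dots,\tilde h^{\ell-1}_t)$. Layer $\ell$ follows (1), except that at the end of each $\ell$-block $(t_0,t_*]$ it takes the value
$$\tilde h^\ell_{t_*}=A^\ell_{t_*\leftarrow t_0}\tilde h^\ell_{t_0}+\sum_{t_0<t\le t_*}\big[A^\ell_{t_*\leftarrow t}u^\ell_t\big].\tag{5}$$
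The brackets denote rounding to $\eta\mathbb Z^n$.

Write $X^\ell_t=(\tilde h^1_t,\dots,\tilde h^\ell_t)$, with $X^0_t$ empty. The blocks are nested. Hence the value of $X^\ell$ at an $\ell$-block boundary, together with the later observations, determines its later values.

**Lemma A.1 (Rounding).** *The rounded and exact states differ by at most $1/\Gamma$ throughout the epoch. For a fixed mask and fixed $x_{\le t_0}$, the sum in (5) takes at most $e^B$ values.*

*Proof.* Let $d_\ell$ be the largest error in layers $1,\dots,\ell$. The rounding errors inserted into one layer have total norm at most $T\eta$. Thus $d_\ell\le K^2T(d_{\ell-1}+\eta)$, and induction gives $d_\ell\le\Gamma^\ell\eta\le1/\Gamma$.

For two exact runs with different commands, the corresponding distances satisfy $d'_\ell\le K^2T\max\{2,d'_{\ell-1}\}$, so $d'_\ell\le\Gamma^\ell$. The sum in (5) therefore ranges over a subset of $\eta\mathbb Z^n$ of diameter at most $2\Gamma^D$. Such a set has at most $(2\Gamma^{2D+1}+1)^n\le\Gamma^{5Dn}$ points. ∎

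In the next lemma the mask $m$ is deterministic and only the commands are random. Entropy $\mathsf H$ and mutual information $I$ are measured in nats. Let $b_\ell(s)$ be the $\ell$-block containing $s$.

**Lemma A.2 (Information budget).** *For $1\le\ell\le D$ and each $(\ell-1)$-block $b$, there is a number $\Delta_\ell(m,b)\ge0$ that depends on $m$ only up to the end of $b$. These numbers satisfy*
$$\sum_b\Delta_\ell(m,b)\le BT/g_\ell.\tag{6}$$
*Moreover, if $m$ vanishes after time $s$, then*
$$I(x_s;X^D_T)\le\sum_{\ell=1}^D\Delta_\ell\big(m,b_{\ell-1}(s)\big).\tag{7}$$

*Proof.* Split an $\ell$-block $(t_0,t_r]$ into its $(\ell-1)$-blocks $(t_{i-1},t_i]$. Let $C_i$ be the commands in the $i$th sub-block, and let $U_i$ be that sub-block's contribution to the sum in (5). Define
$$V_i=U_1+\dots+U_i,\qquad Z_i=\big(x_{\le t_0},X^{\ell-1}_{t_1},\dots,X^{\ell-1}_{t_i}\big).$$
Assign to the $i$th sub-block the number $\Delta_\ell=I(C_i;V_i\mid Z_i)$. It depends on the mask only up to $t_i$.

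The pair $(Z_{i-1},C_i)$ determines both $Z_i$ and $U_i$. Also, $C_i$ is independent of $(Z_{i-1},V_{i-1})$. Hence
$$\mathsf H(V_i\mid Z_i,C_i)=\mathsf H(V_{i-1}\mid Z_{i-1},C_i)=\mathsf H(V_{i-1}\mid Z_{i-1}).$$
It follows that $I(C_i;V_i\mid Z_i)=\mathsf H(V_i\mid Z_i)-\mathsf H(V_{i-1}\mid Z_{i-1})$. The sum over $i$ telescopes to $\mathsf H(V_r\mid Z_r)$, which is at most $B$ by Lemma A.1. There are $T/g_\ell$ blocks of level $\ell$, which proves (6).

Now suppose $m$ vanishes after $s$. Write $b_\ell(s)=(t_0,t_r]$ and set
$$\iota_\ell=I(x_s;X^\ell_{t_r}\mid x_{\le t_0}),$$
so that $\iota_0=0$ and $\iota_D=I(x_s;X^D_T)$. Let $s$ lie in sub-block $i$. All observations after $t_i$ are blank. Thus $X^{\ell-1}_{t_i}$ determines the later values of the lower layers and all later contributions $U_{i'}$. Consequently $(Z_i,V_i)$ determines $X^\ell_{t_r}$, and
$$\iota_\ell\le I(x_s;Z_i\mid x_{\le t_0})+I(x_s;V_i\mid Z_i).$$
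The second term is at most $I(C_i;V_i\mid Z_i)$. For the first, $Z_i$ is a function of $(x_{\le t_{i-1}},X^{\ell-1}_{t_i})$, and $x_s$ is independent of $x_{\le t_{i-1}}$. That term is therefore at most $I(x_s;X^{\ell-1}_{t_i}\mid x_{\le t_{i-1}})=\iota_{\ell-1}$. Induction gives (7). ∎

Let $M^s$ be the mask obtained by blanking $M$ after time $s$. Let $a^{(s)}$ be the action of the exact policy at the end of the epoch under $M^s$, and set $c_s=\mathbb E[x_sa^{(s)}\mid M]$.

**Lemma A.3 (A typical last reading is lost).** $\ \sum_{s=1}^T\mathbb E\big[M_s|c_s|\big]\le\varepsilon T$.

*Proof.* Fix an $(\ell-1)$-block $b$ and a time $s\in b$. Given $M_{\le s}$ with $M_s=1$, the probability that $s$ is the last reading in $b$ is at least $1/R_{\ell-1}$, by (4). On that event, $\Delta_\ell(M^s,b)=\Delta_\ell(M,b)$. These events are disjoint for different $s$, and $\Delta_\ell(M^s,b)$ is a function of $M_{\le s}$. Therefore
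$$\sum_{s\in b}\mathbb E\big[M_s\Delta_\ell(M^s,b)\big]\le R_{\ell-1}\,\mathbb E\Delta_\ell(M,b).$$
Let $I_s$ denote the value of $I(x_s;X^D_T)$ for the fixed mask $M^s$. Combining this inequality with (4), (6) and (7) gives
$$\sum_s\mathbb E[M_sI_s]\le\sum_{\ell=1}^D\frac{R_{\ell-1}BT}{g_\ell}\le\frac{2DBT}Q.$$

For $s<T$, the final observation under $M^s$ is blank. By Lemma A.1, the mean action is within $K/\Gamma\le1/(2T)$ of a $[-1,1]$-valued function of $X^D_T$. Since $x_s$ has mean zero, Pinsker's inequality gives $|c_s|\le\sqrt{2I_s}+1/(2T)$. Using $|c_T|\le1$ and Cauchy–Schwarz,
$$\sum_s\mathbb E\big[M_s|c_s|\big]\le T\sqrt{4DB/Q}+2.$$
The first term is at most $\varepsilon T/2$, by the choice of $Q$ and $T\le H$. The second is at most $\varepsilon T/2$ because $T\ge Q/2$. ∎

*Proof of Theorem 5.3.* Let the observations and actions continue after $\sigma$. Generate each action from its mean and an independent uniform variable. Within an epoch, use the variable of the final time for every $a^{(s)}$.

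*Step 0: freeze survival within epochs.* Blank steps have zero expected reward. For the epoch $\mathcal E_i=(iT,(i+1)T]$, let $L_i=\{\sigma>iT\}$. Replacing $\mathbf 1\{\sigma\ge s\}$ by $\mathbf 1_{L_i}$ changes at most $T$ terms on any trajectory. Hence
$$J\le T+\sum_{i\ge0}\sum_{s\in\mathcal E_i}\gamma^{s-1}\mathbb E[\mathbf 1_{L_i}M_sa_sx_s].$$
We now use $a_sx_s\le a^{(s)}x_s+2\cdot\mathbf 1\{a^{(s)}\ne a_s\}$.

*Step 1: bound the correlation term.* The event $L_i$ is determined before epoch $i$. By Lemma A.3, the terms $a^{(s)}x_s$ contribute at most $\varepsilon T\sum_{i\ge0}\gamma^{iT}\le\varepsilon(T+H)$.

*Step 2: charge disagreements to termination.* The event $L_i\cap\{M_s=1,\ a^{(s)}\ne a_s\}$ depends on the mask only through $M_{\le s}$. Given this event, $s$ is the last reading of the epoch with probability at least $1/R_D$. In that case $a^{(s)}$ is the actual final action, so the policy changes its action at some blank step of the epoch. Only one $s$ can be the last reading. Thus
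$$\sum_{s\in\mathcal E_i}\mathbb P(L_i,\ M_s=1,\ a^{(s)}\ne a_s)\le R_D\,\mathbb P(L_i,\ \text{the action changes at a blank step of }\mathcal E_i).$$
At the first such change the command is unobserved, so the move is illegal with probability $1/2$. The right side is therefore at most $2R_D\,\mathbb P(\sigma\in\mathcal E_i)$. Over all epochs, the disagreement terms contribute at most $4R_D$.

*Step 3: combine.* We obtain $J\le\varepsilon H+2T+4R_D$, and (4) completes the proof. ∎

### A.2 Proof of Theorem 5.4

Call a sequence in $\{0,\pm1\}$ *$(s,W)$-sparse* if every $W$ consecutive entries contain at most $s$ nonzeros.

**Lemma A.4 (Sparse delay line).** *Let $W\ge2$ and $1\le s\le W$ be integers. There are $O(s\log^2W)$ complex numbers $\lambda_i$ of modulus $e^{-1/W}$ with the following property. If two $(s,W)$-sparse sequences $(z_a)_{a\ge0}$ and $(z'_a)_{a\ge0}$ differ at some $a<W$, then*
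$$\max_i\Big|\sum_{a\ge0}(z_a-z'_a)\lambda_i^a\Big|\ge\frac1{64s}.$$

*Proof.* Put $d=z-z'$ and $\rho=e^{-1/W}$. For every integer $b\ge0$, sparsity gives $\sum_{a\ge bW}|d_a|\rho^a\le4se^{-b}$. Take $b=\lceil\ln(256s^2)\rceil$, so that this tail is at most $1/(64s)$.

Let $p(\lambda)=\sum_{a<bW}d_a\lambda^a$, with $\lambda$ uniform on the circle of radius $\rho$. The first nonzero coefficient has index below $W$ and modulus at least one. Jensen's formula gives $\mathbb E\ln|p(\lambda)|\ge-1$. Also $|p(\lambda)|\le4s$. Markov's inequality applied to $\ln(4s/|p(\lambda)|)$ shows that
$$|p(\lambda)|\ge\frac1{4e^2s}\ge\frac1{32s}$$
with probability at least $1/2$.

There are at most $(2W+1)^{2sb}$ possible polynomials. If we draw more than $2sb\log_2(2W+1)$ independent values of $\lambda$, then with positive probability each polynomial satisfies this bound at one of them. Subtracting the tail proves the claim. ∎

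*Proof of Theorem 5.4.*

*Step 0: define marker streams.* Put $\bar t=\lceil H^2\rceil$, $v_0=0$ and $v_\ell=\min\{\lfloor QR_{\ell-1}\rfloor,\bar t\}$. Let $\mathrm{age}_t$ be the time since the last reading, or $\infty$ if there has been none. With $y_t$ as in (2), define
$$z^\ell_t=y_t\,\mathbf 1\{\mathrm{age}_t=v_\ell\},$$
and set $z^\ell_t=0$ for $t\le0$. In particular, $z^0_t=M_tx_t$ is observed.

Let $W_\ell=v_\ell+1$ and $s=\lceil6(Q+1)+\log_2(DH^2)\rceil$. Call a history of length at most $\bar t$ *good* if $z^{\ell-1}$ is $(s,W_\ell)$-sparse for every $1\le\ell\le D$, and $z^D$ is identically zero.

*Step 1: good histories are likely.* If $v_{\ell-1}=\bar t$, then $z^{\ell-1}$ vanishes up to time $\bar t$. Otherwise $F(v_{\ell-1})=1/R_{\ell-1}$. A nonzero of $z^{\ell-1}$ at time $t$ comes from a reading at $t-v_{\ell-1}$ whose next gap exceeds $v_{\ell-1}$.

A window of length $W_\ell$ contains at most $W_\ell$ readings. Its marker count is therefore dominated by a $\mathrm{Bin}(W_\ell,1/R_{\ell-1})$ variable, whose mean is at most $Q+1$. By the Chernoff bound, this count exceeds $s$ with probability at most $2^{-s}$. Similarly, $\mathbb P(z^D_t\ne0)\le1/R_D$ for $t\le\bar t$. Hence
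$$\mathbb P(\text{the history up to }t\text{ is not good})\le t\,(H^{-2}+1/R_D),\qquad t\le\bar t.\tag{8}$$

*Step 2: build the layers.* Start all states at zero. Let layer $\ell$ update by
$$h^\ell_{t,i}=\lambda^\ell_i h^\ell_{t-1,i}+z^{\ell-1}_t,$$
using Lemma A.4 with parameters $(\min\{s,W_\ell\},W_\ell)$. Its real dimension is $O(s\log^2H)$. On good histories, its state determines the last $W_\ell$ entries of $z^{\ell-1}$. Different windows give states at distance at least $1/(91s)$ in real coordinates.

We claim that the windows stored in layers $1,\dots,\ell$ determine whether $\mathrm{age}_t\le v_\ell$ and, if so, the values of $\mathrm{age}_t$ and $y_t$. For $\ell=1$, they are read directly from the window of $z^0$.

For the inductive step, the lower layers handle the case $\mathrm{age}_t\le v_{\ell-1}$. If the age is larger and finite, the latest nonzero of $z^{\ell-1}$ occurred $\mathrm{age}_t-v_{\ell-1}$ steps ago and equals $y_t$. If this marker is in the stored window, it gives both values. If the window is empty, then $\mathrm{age}_t>v_\ell$. This proves the claim.

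Thus $z^\ell_t$ is a time-independent function of $(h^1_t,\dots,h^\ell_t)$ on good histories. The separation makes this function $182s$-Lipschitz. We extend it to all states and use it as the input to layer $\ell+1$.

On a good history, the age is below $v_D$ or infinite, and in the latter case $y_t=1$. Hence $y_t$ is also a $182s$-Lipschitz function of the state. We extend and clip it to obtain $f$.

*Step 3: bound the loss.* The policy agrees with (2) as long as the history is good. By (8) and $\sum_{t\ge1}t\gamma^{t-1}=H^2$,
$$\pi_xH-J\le2H^2(H^{-2}+1/R_D)+2H\gamma^{\bar t}\le\frac{2H^2}{R_D}+3.\qquad∎$$

### A.3 Proofs of the Corollaries

*Proof of Corollary 5.5.* (a) After a reading, chain $j$ may fail immediately and stay down for $\tau_j$ steps. Therefore
$$F(\tau_j)\ge\frac\theta{\tau_j}\Big(1-\frac1{\tau_j}\Big)^{\tau_j-1}\ge\frac\theta{e\tau_j}.$$
The value of $Q$ in Theorem 5.3 satisfies $1\le Q\le\theta\Lambda_D/e$. Choose indices attaining $\Lambda_D$. They are strictly increasing because $\Lambda_D>1$.

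If $R_{\ell-1}\le e\tau_{j_{\ell-1}}/\theta$, then $QR_{\ell-1}\le\tau_{j_\ell}$, and so $R_\ell\le e\tau_{j_\ell}/\theta$. By induction, $R_D\le e\tau_k/\theta$. Now apply Theorem 5.3.

(b) Put $\tau_{k+1}=\infty$ and fix $1\le j\le k+1$. Starting from a reading, let $\nu$ be the first positive time at which chains $1,\dots,j-1$ are all up. Each chain has stationary availability at least $1/2$, so Kac's return-time formula gives $\mathbb E\nu\le2^k$. By independence, the probability that one of the remaining chains fails by time $\nu$ is at most $k2^k/\tau_j$.

The second eigenvalue of chain $i$ lies in $[0,1-1/\tau_i]$. For $i<j$, that chain is therefore up after $\tau_{j-1}$ steps with probability at least $(1-1/e)/2>1/4$, from either state. With $C=\lceil2\cdot4^k\ln H\rceil$, this gives $\mathbb P(\nu>C\tau_{j-1})\le H^{-2}$. Hence
$$F(C\tau_{j-1})\le H^{-2}+k2^k/\tau_j.\tag{9}$$

Set $c=k2^k+1$ and $Q=cC\Lambda_D$. Starting from $j_0=0$, let $j_\ell$ be the least index with $\tau_{j_\ell}>\Lambda_D\tau_{j_{\ell-1}}$. By maximality of $\Lambda_D$, this sequence reaches $k+1$ within $D$ steps.

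If $R_{\ell-1}\ge\tau_{j_{\ell-1}}/c$, then $QR_{\ell-1}\ge C\tau_{j_\ell-1}$. By (9), $R_\ell\ge\tau_{j_\ell}/c$ when $j_\ell\le k$, and $R_\ell\ge H^2$ when $j_\ell=k+1$. Thus $R_D\ge H^2$, and Theorem 5.4 applies. ∎

*Proof of Corollary 5.6.* Equation (3) gives $\ln R_\ell=\alpha(\ln R_{\ell-1}+\ln Q)+O(1)$. Therefore, uniformly in $D$ and $Q$,
$$\ln R_D(Q)=(\alpha+\dots+\alpha^D)\big(\ln Q+O(1)\big).$$
By Theorem 5.3 with $\varepsilon=\pi_x/4$, earning half the optimal return requires $R_D(Q)\ge\pi_x^2H/24$ for some $Q=O(D^2n\log H)$. By Theorem 5.4, $R_D(Q)\ge8H/\pi_x$ suffices for large $H$. Solving for $Q$ proves the first claim.

At polylogarithmic width, the necessary condition becomes $\alpha^D\ln(D\ln H)=\Omega(\ln H)$, which forces $D\ge(1-o(1))\log_\alpha\ln H$. Conversely, a sufficiently large constant $Q$ and $D=\lceil\log_\alpha(2\ln H)\rceil$ give $R_D\ge H^2$ with width $O(\log^3H)$. ∎

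### A.4 Proof of Theorem 5.7

Let $P$ be the transition matrix and $\mu$ the stationary law. Put
$$W=\lceil H/\varepsilon\rceil,\qquad m=\lceil\log_2W\rceil,\qquad \beta=\frac{\varepsilon^2}{2\ln N},\qquad q=\frac8\beta\ln\frac{3(W+1)}\varepsilon.$$

*Step 0: a kernel that favors recent readings at every scale.* Let $\lambda_j=e^{-q/2^j}$ and $\kappa(u)=\sum_{j=0}^m2^{-jq}\lambda_j^u$. Fix $1\le u\le W$. With $z=u/2^j$, the $j$th term equals $u^{-q}(ze^{-z})^q$.

Some $j$ has $z\in(1/2,1]$, so $\kappa(u)\ge(0.3/u)^q$. The terms with $z\le1/8$ total at most $2(8u)^{-q}\le2(0.42)^q\kappa(u)$. Every other term shrinks by a factor of at least $e^{q\beta/8}$ when $u$ is replaced by $v\ge(1+\beta)u$. Thus
$$\kappa(v)\le3e^{-q\beta/8}\kappa(u)=\frac{\varepsilon}{W+1}\,\kappa(u)\qquad\text{for }v\ge(1+\beta)u.\tag{10}$$

*Step 1: define the policy.* At time $t$, let $b_u=P^{u-1}(S_{t+1-u},\cdot)$ and
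$$\hat b=\frac{\kappa(2W)\mu+\sum_{u=1}^t\kappa(u)M_{t+1-u}\,b_u}{\kappa(2W)+\sum_{u=1}^t\kappa(u)M_{t+1-u}}.$$
The two sums are linear readouts of one layer. For each $j$, it contains the vector recurrence $h\mapsto\lambda_j(P^\top h+M_t\delta_{S_t})$ and the scalar recurrence $h\mapsto\lambda_j(h+M_t)$, started at zero. Its width is $(N+1)(m+1)$, and its transition products have norm at most $N$.

Take the mean action to be $\langle\hat b,\ r(\cdot,1)-r(\cdot,-1)\rangle/\varepsilon$, clipped to $[-1,1]$. On reachable states, $\hat b$ is a probability vector and its denominator is at least $\kappa(2W)\ge2^{-mq}e^{-2q}$. Hence $\ln K=O(q\log W)$, as required.

*Step 2: compare with the posterior.* Fix $t\le W$. If there has been no reading, $\hat b=\mu$ is the exact posterior. Otherwise the posterior is $b_U$, where $U=\mathrm{age}_t+1$.

Let $I_u=I(S_1;S_u)$. This is nonincreasing in $u$ and at most $\ln N$. For $u\le v\le t$, the Markov property gives $\mathbb E\,\mathrm{KL}(b_u\|b_v)=I_u-I_v$. By (10), the terms with lag above $(1+\beta)U$, together with $\mu$, have total weight at most $\varepsilon$. The mask is independent of the plant, so Pinsker's inequality gives
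$$\mathbb E\big[\|\hat b-b_U\|_1\mid M\big]\le2\varepsilon+\sqrt{2\big(I_U-I_{\lfloor(1+\beta)U\rfloor}\big)}.$$

The probabilities $\mathbb P(U=u)=\pi_xF(u-1)\mathbf 1\{u\le t\}$ are nonincreasing, so each is at most $1/u$. For an integer $v$, put $u_0=\lceil v/(1+\beta)\rceil$. Then
$$\mathbb P\big(U<v\le(1+\beta)U\big)\le\frac{v-u_0}{u_0}\le\beta.$$
Summing against the increments $I_{v-1}-I_v$ gives $\mathbb E[I_U-I_{\lfloor(1+\beta)U\rfloor};\,U<\infty]\le\beta\ln N$. By Jensen's inequality, the expected $\ell_1$ error of $\hat b$ is at most $3\varepsilon$.

*Step 3: bound the loss.* Actions do not affect the plant, so the optimal policy is greedy for the posterior. Our readout is within $\varepsilon$ of greedy for $\hat b$. Each step $t\le W$ therefore loses at most $2\cdot3\varepsilon+\varepsilon=7\varepsilon$ in expectation. Later steps lose at most $2H\gamma^W\le2\varepsilon H$ in total. The overall loss is at most $9\varepsilon H$. ∎
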